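# Canonical Subsets of DNNF: A Limit on Efficient Knowledge Compilation under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**: Knowledge compilation translates a knowledge base into a language in which queries are easy. A target language is canonical if it has exactly one sentence for each Boolean function. ROBDD is canonical once a variable order is fixed, and implied literals make it more succinct without destroying this property. We ask whether such extensions can reach FBDD or d-DNNF, or at least dispense with the fixed order. Assuming the randomized exponential time hypothesis, the answer inside DNNF is negative. No canonical subset of DNNF that is at least as succinct as OBDD with a free choice of order can be compiled in polytime, even from the complete list of models, and none can conjoin a clause in polytime. The reason is a gap theorem under the same hypothesis: for every fixed $d\ge2$, no polytime algorithm that reads the list of models can distinguish functions with an OBDD of size at most $s$ from functions that need size $s^d$ in unrestricted DNNF. We also prove that a canonical subset of DNNF that is at least as succinct as d-DNNF and can be compiled in polytime from the list of models exists if and only if P = NP.

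## 1 Introduction

Propositional reasoning is hard in general. Knowledge compilation responds by translating the knowledge base once into a target language that supports the required queries in polytime. Target languages are usually compared by their succinctness and by the operations they support [1]. Many of those in use are subsets of decomposable negation normal form (DNNF) [2], including deterministic DNNF (d-DNNF), free binary decision diagram (FBDD) and ordered binary decision diagram (OBDD).

A third criterion is uniqueness. Over a fixed variable order, each function has one reduced OBDD (ROBDD) [3]. Equivalence checking is then a comparison of sentences, and the size of a result does not depend on how it was computed. Lai, Liu and Wang [4] attached implied literals to the nodes and obtained ROBDD-∞, which keeps uniqueness and lies strictly between ROBDD and FBDD in succinctness. Other canonical languages use conjunctive decomposition [5], or replace the order by a tree, as SDD [6] and TDD [7] do.

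All of these are canonical only relative to an order or a tree fixed in advance. For ROBDD-∞ and for the languages structured by a tree, a wrong choice costs an exponential factor even on functions with linear-size OBDDs [4, 8]. On the other side, it is suggested in [4, Section 3] that the best sentence of a language without uniqueness is usually too expensive to find. This raises a question about the whole approach. Could richer labels, better decompositions, or an order computed from the function give a usable canonical language that is as succinct as FBDD? Could they at least match the best OBDD of every function?

Earlier results do not decide this. Van den Broeck and Darwiche [9] showed that one particular canonical form, that of SDD, can cause exponential growth. Sieling showed that, unless P = NP, minimum OBDD size has no constant-factor approximation [10] and minimum FBDD size has no approximation scheme [11]. Succinctness, however, tolerates any polynomial loss, and a new language need not consist of decision diagrams. A negative answer needs a gap larger than every polynomial, between a small OBDD and all of DNNF.

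The randomized exponential time hypothesis (rETH) states that, for some $\delta>0$, no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $N$ variables in time $O(2^{\delta N})$ [12, 13]. This paper makes the following contributions.

1. Assume rETH and fix $d\ge 2$. We show that no randomized algorithm, given a list of length $M$ of all models of a function, can distinguish in time $M^{o(\log\log M)}$ between "some OBDD has size at most $s$" and "every DNNF sentence has size at least $s^d$" (Proposition 9).

2. Under rETH, we deduce that a canonical subset of DNNF that is at least as succinct as OBDD cannot be compiled in polytime from lists of models, and cannot conjoin a clause in polytime (Proposition 10). In particular, FBDD has no polytime canonical form in DNNF (Corollary 1), although its equivalence problem has a randomized polytime algorithm [14].

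3. For d-DNNF in place of OBDD, we show that the gap problem is NP-hard. A canonical subset of DNNF that is at least as succinct as d-DNNF and can be compiled in polytime from lists of models exists exactly when P = NP (Proposition 11).

The first two results rely on one external theorem, due to Göös, about unambiguous DNF formulas [15, 16]. Such formulas have been used to prove lower bounds for negating d-DNNF sentences [17, 18], and [18] lifts them to unrestricted DNNF. Here we compose them with a graph so that the lower bound holds for unsatisfiable instances, while a satisfying assignment supplies a good variable order. The third result also uses the hardness of graph coloring [19, 20].

## 2 Canonical Languages

We write $[m]=\{1,\dots,m\}$, and logarithms are binary unless a base is shown. An NNF sentence is a rooted DAG with internal nodes labeled $\wedge$ or $\vee$ and leaves labeled by literals or constants. Its *size* is its number of nodes plus its number of edges. $VARS(g)$ is the set of variables appearing at or below node $g$.

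A sentence is in *DNNF* if the children of each $\wedge$-node have pairwise disjoint sets of variables. It is in *d-DNNF* if, in addition, the children of each $\vee$-node are pairwise inconsistent. Decision diagrams, with or without implied literals, are read as d-DNNF sentences in the usual way [1, 4]. As in [1], OBDD contains the ordered diagrams over *all* variable orders. The least size of a sentence of language L equivalent to $\varphi$ is denoted by $size_{\mathrm L}(\varphi)$.

**Definition 1.** $\mathrm L_1$ is *at least as succinct as* $\mathrm L_2$ if some nondecreasing polynomial $p$ satisfies $size_{\mathrm L_1}(\varphi)\le p(size_{\mathrm L_2}(\varphi))$ for all $\varphi$.

**Definition 2.** A *canonical language* is a subset L of DNNF containing, for each formula $\varphi$, exactly one sentence $\mathrm L(\varphi)$ equivalent to $\varphi$. The *model list* of $\varphi$ consists of its variables and all its models, written out in full. L is *compilable* if some algorithm maps the model list of $\varphi$ to $\mathrm L(\varphi)$ in time polynomial in the combined size of the input and the output.

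This is a weak requirement, since the compiler does not have to search for models. From a model list of length $M$, we can build an ordered decision tree of size $O(M)$ over any order, by storing the models in a trie and sending the missing branches to False leaves.

**Example 1.** ROBDD-∞ over a fixed order is canonical and compilable. We build the tree just described and apply the algorithm Add-to-inf of [4].

**Proposition 1.** Let L be canonical and at least as succinct as OBDD. Then L is compilable if either of the following exists:

(a) a polytime algorithm that maps each OBDD to the equivalent sentence of L;

(b) a polytime algorithm that maps $\mathrm L(\varphi)$ and a clause to the sentence of L for their conjunction.

**Proof.** Build the tree for the given model list. In case (a), apply the algorithm to it.

In case (b), take for each False leaf the clause that excludes its path, and conjoin these clauses one at a time, starting from $\mathrm L(true)$. Each intermediate function is represented by the same tree with some False leaves changed to True, so it has an OBDD of size $O(M)$. Its only sentence in L therefore has size at most $p(O(M))$. Hence each of the $O(M)$ steps takes time polynomial in $M$. ■

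## 3 The Knowledge Base of a Labeled Graph

A DNF formula is *unambiguous* if no assignment satisfies two of its terms. Its *width* is the largest number of literals in a term. Göös [15] proved that, for infinitely many $w$, there is an unambiguous DNF formula of width $w$ such that every equivalent CNF formula has a clause of length $\Omega(w^{1.12})$. The bound was made nearly quadratic in [16]. Any superlinear bound is enough for us.

**Proposition 2.** For every $t\ge1$ there is an unambiguous DNF formula $D$, of some width $w\ge1$, such that:

1. every term of $D$ contains a positive literal;
2. for every set $Y$ of fewer than $tw$ variables, some term of $D$ contains no positive literal from $Y$.

**Proof.** Take a formula from Göös's theorem whose equivalent CNF formulas need clauses of length at least $tw$. It has a falsifying assignment such that fixing fewer than $tw$ of its values never forces the formula to be false. Exchange literals with their negations so that this assignment is all-false. Item 1 says that the assignment is falsifying. Item 2 says that setting $Y$ to false does not falsify every term. ■

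Throughout Sections 3–5 we fix an integer $c\ge1$ and a formula $D$ from Proposition 2 with $t=27c^3$. Let its width be $w$ and its variables be $\xi_1,\dots,\xi_v$. All of these are constants. We set

$$\tau=27c^3w,\qquad I=[v]\times\{1,2\}.$$

**Definition 3.** A *labeled graph* $G$ is a simple graph on a set $V$ of $n$ vertices, together with a set $U$ of at most $n$ elements and a label $lab(u)\in[3]^U$ for each vertex $u$. The *patterns* of a set $K\subseteq U$ are the distinct restrictions of the labels to $K$. The set $K$ *separates* $G$ if the two ends of each edge have different patterns.

Thus a separating set gives a proper coloring that can be read from a part of each label.

**Definition 4.** Two tuples $\alpha,\beta\in V^I$ *match* a term $T$ of $D$ if:

1. for each positive literal $\xi_i$ of $T$, the vertices $\alpha_{i,j}$ and $\beta_{i,j}$ are adjacent for both $j=1$ and $j=2$;
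2. for each negative literal $\neg\xi_i$ of $T$, we have $\alpha_{i,j}=\beta_{i,j}$ for at least one $j$.

Since $G$ has no loops and every term has a positive literal, two equal tuples match no term.

**Definition 5.** Let $G$ be a labeled graph and put $S=n^{9c^2w}$. A *cell* is an element of $[3c]\times I$. The $2v$ cells with first component $\rho$ form *copy* $\rho$. Each cell $\gamma$ has *selector variables* $x_{\gamma,u,t}$ for $u\in V$ and $t\in[S]$, and *label variables* $y_{\gamma,e,a}$ for $e\in U$ and $a\in[3]$. The models of the knowledge base $\varphi_G$ are the assignments satisfying the following conditions.

- **(C1)** In each cell exactly one selector $x_{\gamma,u,t}$ is true. We call $u$ the *vertex* and $t$ the *tag* of the cell. Cells in the same copy have the same tag.
- **(C2)** The variable $y_{\gamma,e,a}$ is true exactly when the vertex $u$ of $\gamma$ has $lab(u)_e=a$.
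- **(C3)** The vertex tuples of two different copies never match a term of $D$.

We always assume that $n$ is large compared with the fixed constants. Then $\varphi_G$ has $6cv(nS+3|U|)\le S^2$ variables and at most $n^{6cv}S^{3c}$ models. Its model list can be written in time polynomial in $n$.

Once the selectors of a cell are decided, all its label variables become implied literals, so it looks pointless to branch on them. The next section shows that branching on the right ones *before* the selectors keeps the diagram small.

## 4 On the Succinctness of the Representations of $\varphi_G$

We first show that a coloring with few colors gives a small sentence. We then show that the absence of large independent sets rules out all small DNNF sentences.

**Proposition 3.**

(a) If $G$ has a proper coloring with at most $n^{1/(6cv)}$ colors, then $size_{\text{d-DNNF}}(\varphi_G)\le S^6$.

(b) If $G$ is separated by a set $K$ with at most $n^{1/(6cv)}$ patterns, then $size_{\mathrm{OBDD}}(\varphi_G)\le S^6$.

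**Proof.** Fix the coloring. In case (b), the color of a vertex is its pattern. There are $6cv$ cells, so there are at most $n$ maps $\kappa$ from cells to colors. Let $\varphi_\kappa$ have those models of $\varphi_G$ in which the vertex of each cell $\gamma$ has color $\kappa(\gamma)$.

Fix $\kappa$ and two different copies $\rho,\rho'$. Set $\xi_i$ to true exactly when $\kappa(\rho,i,j)\ne\kappa(\rho',i,j)$ for both values of $j$. Adjacent vertices have different colors and equal vertices have equal colors. So if tuples with these colors match a term, this assignment satisfies that term. As $D$ is unambiguous, at most one term can be matched, and it is determined by $\kappa$.

Call a cell of these two copies *relevant* to the pair if its index $i$ occurs in that term. Each pair has at most $4w$ relevant cells. Given $\kappa$, condition (C3) thus depends on the vertices of at most

$$4w\binom{3c}{2}=18c^2w-6cw$$

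cells. These vertices can be chosen in at most $S^2/n^6$ ways.

We now build an OBDD for $\varphi_\kappa$. It reads the variables copy by copy and cell by cell, with the selectors of each cell before its label variables. It remembers the vertices of the relevant cells already completed. It also remembers the tag of the current copy and the vertex of the current cell, once they are known. This suffices to check (C1), (C2) and the colors along the way, and (C3) at the end. Each level has at most $(S^2/n^6)(S+1)(n+1)\le S^3$ nodes, so the diagram has size $O(S^5)$.

(a) The functions $\varphi_\kappa$ are pairwise inconsistent. The disjunction of their diagrams is a d-DNNF sentence for $\varphi_G$ of size $O(nS^5)\le S^6$.

(b) Move the variables $y_{\gamma,e,a}$ with $e\in K$ to the front of the order. Each $\kappa$ determines an assignment $B_\kappa$ to them, and $\varphi_G\wedge B_\kappa$ is equivalent to $\varphi_\kappa$. No other assignment to them extends to a model. Read these variables with a trie for the assignments $B_\kappa$, which has size $O(nS^2)$. At the leaf for $B_\kappa$, attach the diagram for $\varphi_\kappa$ conditioned on $B_\kappa$. All attached diagrams use the same order, so the result is an OBDD of size $O(nS^5)\le S^6$. ■

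**Definition 6.** $G$ is *crowded* if there is a nonempty set $V'\subseteq V$ in which every independent set has at most $|V'|/\sqrt n$ vertices.

The next proof adapts the projection argument of Raz and McKenzie [21]. Giving each $\xi_i$ two coordinates lets us give up one while fixing the other, in the spirit of the stifling gadgets of [22].

**Proposition 4.** Let $V'$ be as in Definition 6. If no two members of $A\subseteq(V')^I$ match a term of $D$, then $|A|\le S^{-c}\,|V'|^{2v}$.

**Proof.** Suppose that $A$ is nonempty, and put $\nu=|V'|/\sqrt n$. The *density* of a subset of a power of $V'$ is the fraction of that power it occupies.

We maintain a set $Y\subseteq[v]$ and a nonempty set $B$ of tuples indexed by $([v]\setminus Y)\times\{1,2\}$. For each $i\in Y$, one of the coordinates $(i,1),(i,2)$ has been given a fixed vertex. The invariant is that each member of $B$ extends to a member of $A$ carrying all the fixed vertices. Initially $Y=\varnothing$ and $B=A$.

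A *fiber* of a coordinate is a maximal subset of $B$ whose members agree on all other coordinates. Suppose that some coordinate $(i,j)$ has at least $|B|/(2v\nu)$ fibers. Delete this coordinate from all tuples. This multiplies the density by at least

$$\frac{|V'|}{2v\nu}=\frac{\sqrt n}{2v}\ge n^{1/3}.$$

Next fix coordinate $(i,3-j)$ to its most frequent vertex, keep the tuples with that vertex, and delete this coordinate too. The density does not decrease. Add $i$ to $Y$. The invariant is preserved.

If this step can be made $\tau$ times, then $A$ has density at most $n^{-\tau/3}=S^{-c}$, as required. Otherwise the process stops with $|Y|<\tau$, and each remaining coordinate has fewer than $|B|/(2v\nu)$ fibers. We show that this is impossible.

By Proposition 2, some term $T$ has no positive literal $\xi_i$ with $i\in Y$. List both coordinates of each positive literal of $T$ as $\pi_1,\dots,\pi_r$, where $r\le 2v$. Put $B_0=B$. Let $B_m$ consist of those $\alpha\in B_{m-1}$ that can be changed into another member of $B_{m-1}$ by replacing the vertex at $\pi_m$ with an adjacent vertex.

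Within one fiber of $\pi_m$, the members of $B_{m-1}\setminus B_m$ have distinct, pairwise nonadjacent vertices at $\pi_m$. There are at most $\nu$ of them. Summing over the fibers gives $|B_{m-1}\setminus B_m|<|B|/(2v)$, so $B_r$ is nonempty.

Start from a member of $B_r$ and change the coordinates $\pi_r,\dots,\pi_1$ in turn, passing through $B_{r-1},\dots,B_0$. The first and last tuples are adjacent at every $\pi_m$ and equal elsewhere. Extend both to members of $A$ by the invariant. The extensions meet the condition of each positive literal of $T$. For a negative literal $\neg\xi_i$, they agree at both coordinates if $i\notin Y$, and at the fixed coordinate if $i\in Y$. So they match $T$, a contradiction. ■

We pass to DNNF by the standard exchange of certificates [23]. The tags make it expensive to divide many copies between two parts of a sentence.

**Proposition 5.** If $G$ is crowded, then $size_{\mathrm{DNNF}}(\varphi_G)\ge S^c$.

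**Proof.** Take a DNNF sentence for $\varphi_G$ and split its $\wedge$-nodes so that each has at most two children. The number of nodes is now at most the original size.

A *certificate* is a tree obtained by unfolding the sentence from the root, keeping all children of each $\wedge$-node and one child of each $\vee$-node. An assignment is a model exactly when it satisfies all leaves of some certificate. Decomposability gives the following fact.

(∗) If node $g$ occurs in a certificate, no leaf outside the subtree of that occurrence mentions a variable of $VARS(g)$.

Suppose that models $\omega,\omega'$ satisfy certificates that both contain $g$. Put the subtree of the first in place of that of the second. By (∗), the *hybrid* assignment, which follows $\omega$ on $VARS(g)$ and $\omega'$ elsewhere, satisfies the new certificate. So it is a model.

For each $\alpha\in(V')^I$ and each choice of $3c$ tags, there is one model in which every copy has tuple $\alpha$ and the copies have the chosen tags. Call these models *diagonal*, and choose a satisfied certificate for each.

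Each of the $6cv$ true selectors of a diagonal model labels a leaf of its certificate, since making it false would violate (C1). By (∗), it labels only one. Walk down from the root, always to a child with the largest number of these leaves, until at most $4cv$ remain. More than $2cv$ then remain. Assign the model to the node $g$ reached. It is enough to prove that each node receives at most a fraction $S^{-c}$ of the diagonal models.

For a model assigned to $g$, call a cell *inside* if its true selector belongs to $VARS(g)$, and *outside* otherwise. By (∗), at least $2cv$ cells are inside and at least $2cv$ are outside. All models assigned to $g$ have the same inside cells, because otherwise some hybrid would have two true selectors in one cell. Call a copy *divided* if it has cells of both kinds. There are two cases.

(1) At least $c$ copies are divided. In a hybrid, a divided copy takes some tags from $\omega$ and some from $\omega'$. By (C1), these tags are equal. So the models assigned to $g$ agree on the tags of $c$ copies, and they form a fraction at most $S^{-c}$.

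(2) Fewer than $c$ copies are divided. These copies contain fewer than $2cv$ cells. Hence some copy is entirely inside and another is entirely outside. In a hybrid, the first has the tuple of $\omega$ and the second has the tuple of $\omega'$. By (C3), they match no term. Proposition 4 applies to the set of tuples of the models assigned to $g$, and the fraction is again at most $S^{-c}$. ■

## 5 Transforming 3-CNF Formulas into Labeled Graphs

We need to turn a formula with $N$ variables into a graph with $2^{o(N)}$ vertices. Satisfiable formulas should give the hypothesis of Proposition 3(b), and unsatisfiable ones should give crowded graphs. Fix a power of two $C\ge12cv$. Constants hidden in asymptotic notation may depend on $C$, and $N$ is assumed to be large.

### 5.1 Hitting Sets

A *hitting set* of a family $\mathcal R$ is a set that meets every member of $\mathcal R$. Gap theorems for small hitting sets are known [24, 25]. We also need every member of the family to be no larger than the intended solution, so we give a direct construction. It uses local decoding along lines, with a few guessed values to choose among the candidates, an idea from [26].

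**Proposition 6.** From a 3-CNF formula $\psi$ with $N$ variables, we can compute in time $2^{O(N/\log N)}$ an integer $k=\Theta(N/\log N)$, a set $U$ with $|U|\le k^2$, and a family $\mathcal R$ of at most $4^k$ subsets of $U$, each of size at most $k$, such that:

1. if $\psi$ is satisfiable, then $\mathcal R$ has a hitting set of size $k$;
2. if $\psi$ is unsatisfiable, then $\mathcal R$ has no hitting set of size at most $Ck$.

**Proof.** Put $\lambda=4C$, $\Lambda=\lambda^{10}$ and $\eta=\Lambda^{-4}$. Let $q$ be the power of four in $[N^{1/4},4N^{1/4})$, and let $F$ be the field with $q$ elements. Set

$$h=\eta q,\qquad b=\left\lceil\frac{N}{h^2\log q}\right\rceil,\qquad \ell=\frac{4b}{\eta},\qquad k=q^2\ell .$$

Then $k=\Theta(N/\log N)$. Choose $H\subseteq F$ with $h$ elements. Divide the variables of $\psi$ into blocks of at most $b\log q$ variables, indexed by the points $z\in H^2$. A value in $F^b$, read as a bit string, specifies an assignment to a block.

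*The encoding.* Choose a map $E:F^b\to[\sqrt q]^\ell$ such that different inputs give words agreeing in fewer than $\eta\ell=4b$ positions. This can be done greedily in time $2^{O(k)}$, since each chosen word excludes at most a fraction $2^\ell q^{-2b}\le q^{-b}$ of all words.

Let $U=F^2\times[\ell]\times[\sqrt q]$, so that $|U|=k\sqrt q\le k^2$. An element of $U$ *lies over* its first component. For a map $f$ from a set $P\subseteq F^2$ to $F^b$, define

$$enc(f)=\{(p,i,E(f(p))_i):p\in P,\ i\in[\ell]\}.$$

A map from an affine line of $F^2$ to $F^b$ has *low degree* if each component is a polynomial of degree less than $2h$ in an affine parameter of the line. Two different such maps agree at fewer than $2h$ points.

*The family.* A *test* $W$ is a set of at most $\sqrt q$ lines. Let $P_W$ be their union, and let $U_W$ be the set of elements lying over $P_W$. Then $|U_W|\le \sqrt q\cdot q\cdot\ell\sqrt q=k$.

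A *local solution* of $W$ is a map $f:P_W\to F^b$ that has low degree on each line of $W$ and satisfies every clause whose blocks are all indexed by points of $P_W$. For each test $W$, put into $\mathcal R$ every subset of $U_W$ that meets $enc(f)$ for all local solutions $f$ of $W$.

There are at most $(q^2+q+1)^{\sqrt q}\le2^k$ tests. For each there are at most $q^{bq^{3/2}}\le 2^k$ maps and at most $2^k$ subsets to examine. This gives the bounds on $|\mathcal R|$ and on the time.

*Item 1.* Write a satisfying assignment as a map $H^2\to F^b$. Interpolate it to a map $f:F^2\to F^b$ of degree less than $h$ in each of the two arguments. Its restriction to each $P_W$ is a local solution. So $enc(f)$ is a hitting set, and it has size $k$.

*Item 2.* Suppose that $\psi$ is unsatisfiable and that $K$ is a hitting set with $|K|\le Ck$. For every test $W$, the set $K$ contains the encoding of some local solution. Otherwise $U_W\setminus K$ would be a member of $\mathcal R$ missed by $K$. We construct a test for which this fails.

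Call a point *light* if at most $\lambda\ell/2$ elements of $K$ lie over it. At least half of the points are light. Call a line *light* if at most $\Lambda q\ell/2$ elements of $K$ lie over it. A *candidate* at a point is a value whose encoding at that point is contained in $K$. A *candidate* on a line is a low-degree map whose encoding is contained in $K$.

If $j$ sets of size $m$ have pairwise intersections of size at most $m/j$, their union has more than $jm/2$ elements. Encodings of two values at a point share at most $\eta\ell\le\ell/\lambda$ elements. Encodings of two low-degree maps on a line share at most $2h\ell+q\eta\ell=3\eta q\ell\le q\ell/\Lambda$ elements. Consequently a light point has fewer than $\lambda$ candidates, and a light line has fewer than $\Lambda$.

Fix $z\in H^2$. Call a point $p\ne z$ *good for $z$* if the line through $z$ and $p$ is light and its candidates take pairwise different values at $p$. We count the points that are not good.

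- A line through $z$ that is not light has at least $\Lambda q\ell/2-\ell\sqrt q\ge\Lambda q\ell/4$ elements of $K$ over its points other than $z$. These elements are different for different lines. So there are at most $\lambda q/\Lambda$ such lines, and they contain at most $\lambda^{-9}q^2$ points.
- On a light line, two candidates coincide at no more than $\Lambda^2h$ points in total. The at most $q+1$ light lines through $z$ contribute at most $2\lambda^{-20}q^2$ such points.

Counting $z$ itself, and using $\lambda\ge4$, at most $\lambda^{-8}q^2/2$ points are not good for $z$. A uniformly random light point is therefore good for $z$ with probability at least $1-\lambda^{-8}$.

Draw $r=\lceil(\log_\lambda q)/4\rceil$ light points independently. The probability that none is good for $z$ is at most $q^{-2}$. Since $|H^2|<q^2$, there is a set of at most $r$ light points, called *anchors*, containing a good point $p_z$ for every $z\in H^2$. Let $line(z)$ be the line through $z$ and $p_z$.

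A *guess* $\theta$ chooses one candidate at each anchor. There are at most $\lambda^r\le\lambda q^{1/4}$ guesses. Each guess defines an assignment to the variables of $\psi$ as follows. At most one candidate on $line(z)$ takes the value $\theta(p_z)$ at $p_z$. If there is one, its value at $z$ assigns block $z$. Otherwise assign the block arbitrarily. Since $\psi$ is unsatisfiable, we can choose a clause $\Gamma_\theta$ falsified by this assignment.

Let $W$ contain one line through each anchor, together with $line(z)$ for every block $z$ occurring in some $\Gamma_\theta$. It has at most $r+3\lambda q^{1/4}\le\sqrt q$ lines, so it is a test. Take a local solution $f$ of $W$ with $enc(f)\subseteq K$. Its values at the anchors form a guess $\theta$.

For each block $z$ of $\Gamma_\theta$, the restriction of $f$ to $line(z)$ is a candidate with value $\theta(p_z)$ at $p_z$. It is therefore the candidate used to assign block $z$. So $f$ falsifies $\Gamma_\theta$, although all blocks of this clause are indexed by points of $P_W$. This contradicts the definition of a local solution. ■

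### 5.2 Sampling the Graph

We use a bound on families of words that agree in many positions. Sharp results for a single family are given in [27]. The following form has a short proof. Let $\mu$ denote the uniform probability measure.

**Proposition 7.** Let $A,B\subseteq[3]^m$, and let $t\ge0$ be an integer. If every word of $A$ agrees with every word of $B$ in at least $t$ positions, then $\mu(A)\mu(B)\le4^{-t}$.

**Proof.** We use induction on $m$. The claim is clear if $t=0$ or one of the sets is empty, and this covers $m=0$.

Otherwise let $A_i,B_i\subseteq[3]^{m-1}$ be obtained from the words ending in $i$ by deleting the last symbol. Put $a_{ij}=4^t\mu(A_i)\mu(B_j)$. By induction, $a_{ij}\le1$ for $i\ne j$, and $a_{ii}\le4$. We must show that the nine numbers sum to at most 9.

This is immediate if all are at most 1. Otherwise we may assume that $a_{11}=x\in(1,4]$. For $i,j\ne1$ we have $a_{ij}=a_{i1}a_{1j}/x\le1/x$. So the sum is at most $x+4+4/x\le9$. ■

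The graph is produced by the algorithm in Figure 1.

```
procedure Sample-graph(ψ)
1:  compute k, U and ℛ as in Proposition 6
2:  n ← 2^(Ck);  V ← [n]
3:  for each u ∈ V, draw lab(u) from [3]^U uniformly and independently
4:  join distinct vertices u, u′ if, for some R ∈ ℛ,
        lab(u) and lab(u′) differ at every element of R
5:  return the labeled graph
```

Figure 1. The algorithm Sample-graph

**Proposition 8.** Sample-graph runs in time $2^{O(N/\log N)}$. If $\psi$ is satisfiable, its output is always separated by a set with at most $n^{1/(6cv)}$ patterns. If $\psi$ is unsatisfiable, its output is crowded with probability at least $7/8$.

**Proof.** The time bound and the condition $|U|\le n$ follow from Proposition 6.

Suppose that $\psi$ is satisfiable, and let $K$ be a hitting set of size $k$. The labels of adjacent vertices differ throughout some $R$, and hence at an element of $K$. So $K$ separates the graph. It has at most $3^k\le n^{2/C}\le n^{1/(6cv)}$ patterns.

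Suppose that $\psi$ is unsatisfiable. If $\varnothing\in\mathcal R$, the graph is complete and therefore crowded. So assume that all members of $\mathcal R$ are nonempty.

A *system* specifies, for each $R\in\mathcal R$, a set $P_R\subseteq[3]^R$ in which any two words agree somewhere. There are at most $2^{4^k3^k}=2^{12^k}$ systems. Let $\hat P$ be the set of words in $[3]^U$ whose restriction to each $R$ lies in $P_R$.

The positions at which two words of $\hat P$ agree form a hitting set, so there are more than $Ck$ of them. Proposition 7 with $A=B=\hat P$ gives $\mu(\hat P)\le2^{-Ck}=1/n$. Put $a=16^k$. The probability that at least $a$ vertices have labels in $\hat P$ is at most

$$\binom na n^{-a}\le\frac1{a!}\le2^{1-a}.$$

The probability that this happens for some system is at most $2^{12^k+1-16^k}\le1/8$.

The restrictions of the labels of an independent set form a system whose set $\hat P$ contains all those labels. Thus, with probability at least $7/8$, every independent set has fewer than $16^k=n^{4/C}\le\sqrt n$ vertices. The graph is then crowded, with $V'=V$. ■

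## 6 The Operations of Canonical Languages

We now combine the two preceding sections.

**Proposition 9.** Assume rETH, and fix an integer $d\ge2$. Suppose that the input consists of the model list of $\varphi$ and an integer $s\ge2$, and has total length $M$. No bounded-error randomized algorithm running in time $M^{o(\log\log M)}$ distinguishes

$$size_{\mathrm{OBDD}}(\varphi)\le s\qquad\text{from}\qquad size_{\mathrm{DNNF}}(\varphi)\ge s^d .$$

**Proof.** Suppose that such an algorithm exists, and reduce its error to $1/8$ by repetition. Take $c=6d$. Given a 3-CNF formula $\psi$ with $N$ variables, compute $G=\text{Sample-graph}(\psi)$, write the model list of $\varphi_G$, and put $s=S^6$.

If $\psi$ is satisfiable, Propositions 8 and 3(b) give an OBDD of size at most $s$. If $\psi$ is unsatisfiable, then with probability at least $7/8$, Propositions 8 and 5 show that every DNNF sentence has size at least $S^c=s^d$. So the algorithm decides satisfiability with error at most $1/4$.

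The construction time and the length $M$ are both $n^{O(1)}=2^{O(N/\log N)}$. Hence $\log M\cdot\log\log M=O(N)$, and the total time is $2^{o(N)}$. This contradicts rETH. ■

In particular, under rETH no polytime compiler from model lists into DNNF can always stay within a fixed polynomial of the best OBDD. A canonical language that is as succinct as OBDD must stay within such a polynomial, because it has only one sentence to return. This gives the main result.

**Proposition 10.** Assume rETH. Let L be a canonical subset of DNNF that is at least as succinct as OBDD. Then L is not compilable, OBDDs cannot be transformed into L in polytime, and L does not support conjoining a clause in polytime.

**Proof.** Let $p$ be the polynomial of Definition 1, and choose $d\ge2$ with $p(s)<s^d$ for all $s\ge2$. Suppose that L is compilable. For a model list of length $M$, the sentence $\mathrm L(\varphi)$ has size at most $p(O(M))$, so it is computed in time polynomial in $M$.

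If $size_{\mathrm{OBDD}}(\varphi)\le s$, this sentence has size less than $s^d$. If $size_{\mathrm{DNNF}}(\varphi)\ge s^d$, it has size at least $s^d$. This contradicts Proposition 9. The other two claims follow from Proposition 1. ■

By transitivity, the same conclusion holds if L is at least as succinct as FBDD, as d-DNNF, or as ROBDD-∞ with a free choice of order.

**Corollary 1.** Assume rETH. No polytime algorithm maps every OBDD to an equivalent DNNF sentence in such a way that equivalent inputs, possibly over different orders, receive identical outputs. The same holds for every input language containing OBDD, including OBDD with implied literals, FBDD and d-DNNF.

**Proof.** The outputs on OBDD inputs would form a canonical language into which OBDDs are transformed in polytime. Applying the algorithm to a smallest OBDD shows that this language is at least as succinct as OBDD. This contradicts Proposition 10. ■

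When the standard of comparison is d-DNNF, the labels are unnecessary and we obtain an exact characterization. We use the theorem of Zuckerman [20], which derandomizes a result of Feige and Kilian [19]. It states that, for every $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex graphs of chromatic number at most $n^\varepsilon$ from those of chromatic number at least $n^{1-\varepsilon}$.

**Proposition 11.** For every integer $d\ge2$, given the model list of $\varphi$ and an integer $s\ge2$, it is NP-hard to distinguish $size_{\text{d-DNNF}}(\varphi)\le s$ from $size_{\mathrm{DNNF}}(\varphi)\ge s^d$. A compilable canonical language that is at least as succinct as d-DNNF exists if and only if P = NP.

**Proof.** Take $c=6d$ and $\varepsilon=1/(6cv)\le1/4$. Regard an instance $G$ of the coloring problem as a labeled graph with $U=\varnothing$. Output the model list of $\varphi_G$ and $s=S^6$. If the chromatic number is at most $n^\varepsilon$, Proposition 3(a) applies.

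Suppose that the chromatic number is at least $n^{3/4}$. If $G$ were not crowded, we could repeatedly remove an independent set containing more than a fraction $1/\sqrt n$ of the remaining vertices. This would color $G$ with $O(\sqrt n\log n)$ colors, which is impossible for large $n$. So Proposition 5 applies, and the first claim follows.

A compilable canonical language that is at least as succinct as d-DNNF would solve this problem in polytime for some $d$, exactly as in Proposition 10. This gives P = NP.

Conversely, let $\mathrm L(\varphi)$ be the lexicographically first of the smallest d-DNNF sentences for $\varphi$ that mention only variables on which $\varphi$ depends. The last restriction costs nothing, since other variables can be replaced by constants. This language is canonical and as succinct as d-DNNF. The sentence has size $O(M)$, and finding it from the model list is a search problem in the polynomial hierarchy. If P = NP, it can be found in polytime. ■

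Table 1 shows that any two of the three requirements can be met together. The negative entry for ROBDD-∞ follows from the disjunction of equivalences in the proof of [4, Proposition 7], which has a linear-size OBDD over another order. For FBDD, the middle entry means that some equivalent sentence can be produced.

Table 1. Three requirements on a target language. Here √ means that the requirement holds, • that it fails, and ∘ that it fails unless P = NP.

| Language | Canonical | Built from model lists in polytime | At least as succinct as OBDD |
|---|---|---|---|
| ROBDD-∞ over a fixed order | √ | √ | • |
| FBDD | • | √ | √ |
| First smallest d-DNNF | √ | ∘ | √ |

## 7 Conclusions

Implied literals show that a canonical language can be more succinct than ROBDD over the same order. We have asked how far this can be taken inside DNNF. Under rETH, a canonical language that can be compiled efficiently, even just from lists of models, cannot match the best OBDD of every function up to a polynomial. It therefore cannot match FBDD or d-DNNF either. This applies to every way of choosing orders, trees, labels and decompositions, provided that the resulting sentences are in DNNF. Matching d-DNNF is possible exactly when P = NP.

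The results have three limits. First, the gap exceeds every fixed polynomial, but it does not exclude canonical forms of quasi-polynomial size computed in quasi-polynomial time. Second, we do not know whether P ≠ NP is enough for Propositions 9 and 10. Third, the lower bound does not cover languages outside DNNF, such as circuits with internal negation or subtraction. Whether these admit an efficiently computable canonical form for all OBDDs remains open.

## References

[1] A. Darwiche, P. Marquis. A knowledge compilation map. *Journal of Artificial Intelligence Research* 17, 2002.

[2] A. Darwiche. Decomposable negation normal form. *Journal of the ACM* 48(4), 2001.

[3] R. E. Bryant. Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* 35(8), 1986.

[4] Y. Lai, D. Liu, S. Wang. Reduced ordered binary decision diagram with implied literals: a new knowledge compilation approach. arXiv:1103.3123, 2011.

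[5] Y. Lai, D. Liu, M. Yin. Augmenting ordered binary decision diagrams with conjunctive decomposition. arXiv:1410.6671, 2014.

[6] A. Darwiche. SDD: a new canonical representation of propositional knowledge bases. *IJCAI*, 2011.

[7] F. Capelli, Y. Choi, S. Mengel, M. Muñoz, G. Van den Broeck. A canonical generalization of OBDD. arXiv:2604.05537, 2026.

[8] D. Kahdian, O. Broadrick, G. Van den Broeck, R. Geh. A tractable circuit zoo. arXiv:2612.41599.

[9] G. Van den Broeck, A. Darwiche. On the role of canonicity in knowledge compilation. *AAAI*, 2015.

[10] D. Sieling. The nonapproximability of OBDD minimization. *Information and Computation* 172(2), 2002.

[11] D. Sieling. The complexity of minimizing and learning OBDDs and FBDDs. *Discrete Applied Mathematics* 122, 2002.

[12] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences* 62(2), 2001.

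[13] H. Dell, T. Husfeldt, D. Marx, N. Taslaman, M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms* 10(4), 2014.

[14] M. Blum, A. K. Chandra, M. N. Wegman. Equivalence of free Boolean graphs can be decided probabilistically in polynomial time. *Information Processing Letters* 10(2), 1980.

[15] M. Göös. Lower bounds for clique vs. independent set. *FOCS*, 2015.

[16] K. Balodis, S. Ben-David, M. Göös, S. Jain, R. Kothari. Unambiguous DNFs and Alon–Saks–Seymour. *FOCS*, 2021.

[17] H. Vinall-Smeeth. Structured d-DNNF is not closed under negation. *IJCAI*, 2024.

[18] M. Arenas, O. Broadrick, V. Liew, G. Van den Broeck. d-DNNF is not polynomially closed under negation. arXiv:2612.32138, 2026.

[19] U. Feige, J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences* 57(2), 1998.

[20] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 2007.

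[21] R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19(3), 1999.

[22] A. Chattopadhyay, N. S. Mande, S. Sanyal, S. Sherif. Lifting to parity decision trees via stifling. *ITCS*, 2023.

[23] S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. *IJCAI*, 2016.

[24] Y. Chen, B. Lin. The constant inapproximability of the parameterized dominating set problem. *FOCS*, 2016.

[25] Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM* 66(5), 2019.

[26] M. Sudan, L. Trevisan, S. Vadhan. Pseudorandom generators without the XOR lemma. *Journal of Computer and System Sciences* 62(2), 2001.

[27] P. Frankl, N. Tokushige. The Erdős–Ko–Rado theorem for integer sequences. *Combinatorica* 19(1), 1999.
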